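# THE OPTIMAL NOISE LEVEL AND THE COLLUSION LIMIT OF TRIPLE MATRIX-MASKING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triple matrix-masking collects a randomly rotated data matrix, hiding each record in transit behind appended noise and an orthogonal mask. We determine how much noise this requires. Suppose that $n$ participants each report $p_1$ values in $[-1,1]$ and that the noise is independent of the data. The masking service provider must have advantage at most $\epsilon$ in distinguishing data sets that the public release cannot distinguish. As $n\to\infty$ and $\epsilon\to0$, the least expected squared noise norm per participant, over all noise distributions, is
$$\Big(\tfrac35\sqrt{\tfrac{2\pi}{5}}+o(1)\Big)\frac{n^{3/2}p_1}{\epsilon}.$$
Noise correlated across participants attains this value. Independent Gaussian noise is asymptotically within a factor $1.19$ of it. The lower bound contradicts the guarantee of Ding, Miao and Wu (2020), under which order $np_1$ would suffice, and we locate the error. We also answer their open question on the extension that splits records into $K$ additive shares: no distribution of the shares avoids additional privacy loss. For uniform sign data, if the first left-masking provider learns almost nothing, then some $t$ share holders who see the collected output can guess almost a fraction $\frac12+\frac{t}{2K}$ of the entries on average. This fraction is optimal.

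*Key words and phrases:* matrix masking, privacy lower bounds, free Fisher information, collusion.

## 1. Introduction

Many studies need individual records but would prefer that no institution hold them. Random orthogonal matrix masking [Ting et al., 2008] replaces an $n\times p_1$ data matrix $X_1$ by $AX_1$, which has the same sufficient statistics for linear models. The triple matrix-masking (TM²) procedure [Wu et al., 2017b] produces $AX_1$ without assembling $X_1$ anywhere. It has since served as the collection step of a differentially private release [Ding et al., 2022].

Ding, Miao and Wu [2020], cited below as DMW, analyze a version in which each participant appends Gaussian noise to the record. They state that a variance of order $p_1$, in a number of noise variables proportional to $n$, keeps every party from learning more than the release, except with exponentially small probability. They also describe an extension with additive shares, meant to resist collusion, and ask which distribution of the shares causes no additional privacy loss.

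This paper finds the limits of both constructions. For bounded data and orthogonal masks, we determine the asymptotically optimal noise level, including its constant, among all noise distributions independent of the data (Theorem 3.6). It exceeds the level claimed by DMW by a factor of order $\sqrt n/\epsilon$. The constant comes from a variational problem for the spectrum of the noise, solved by a density proportional to $\sqrt{5/2-a}$ on $[0,5/2]$. For the extension, we show that no distribution of shares works, and we find the exact unavoidable loss for uniform sign data (Theorem 3.7).

With Gaussian noise, the masking service provider sees a Gram matrix plus a Wishart matrix. Wishart noise has been studied in differential privacy by Jiang et al. [2016], Sheffet [2019] and Cortild and Cartis [2026], who give sufficient conditions for that particular distribution. A cost of the square root of the dimension is familiar from private covariance analysis [Dwork et al., 2014], and our exponent agrees with it. Cohen et al. [2026] prove a lower bound for all input-independent masks over finite fields, in terms of their rank. We know of no earlier result giving the optimal trade-off between privacy and the size of arbitrary positive semidefinite noise.

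Several ideas in the proofs come from elsewhere. Our test is a correlation test in the style of tracing attacks [Dwork et al., 2015]. It is applied after a transformation adapted to the noise spectrum, an idea also used in structured PCA [Barbier et al., 2023]. Its power is governed by the free Fisher information of Voiculescu [1993]. Farokhi and Sandberg [2019] design privacy noise by minimizing classical Fisher information. The attack on the extension uses the known input–output attack on orthogonal masks [Liu et al., 2006], combined with a dimension count showing that no choice of shares escapes it.

Section 2 describes the procedures, Section 3 contains the analysis, and Section 4 discusses its scope. The longer proofs are in the appendices.

## 2. The TM² Procedure and Its Extension

The procedure studied by DMW is as follows. The masks $B$, $A_1$ and $A_2$ are independent and uniformly distributed orthogonal matrices.

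**Step 1.** The data collector gives the participants a mask $B$ of order $p=p_1+p_2$.

**Step 2.** Each participant appends $p_2$ noise values to the record, multiplies by $B$, and sends the result to the masking service provider. The provider thus receives $XB$, where $X=(X_1,X_2)$ and $X_2$ is the noise.

**Step 3.** The provider sends $A_2XB$ to the collector.

**Step 4.** The collector removes $B$, discards the noise columns, and publishes $AX_1$ with $A=A_1A_2$.

In the extension [DMW, Section 3.5; Wu et al., 2017a], the participants split $X$ as $X^1+\dots+X^K$. Right provider $k$ receives $X^k$ and passes $X^kB_k$ to the first left provider, where $B_k$ is its own invertible mask. A chain of left providers returns $AX^kB_k$, with the same orthogonal $A$ for every $k$. Provider $k$ removes $B_k$ and forwards $AX^k$ to the collector, who adds these matrices and obtains $AX_1$.

### 2.1. Privacy Analysis Setup

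The law of the release depends only on $X_1^TX_1$, that is, on the orbit of $X_1$ under left orthogonal multiplication. The aim is that the intermediaries learn nothing more. The *view* of a party consists of its own masks, the messages it receives, and the release.

Throughout, the entries of $X_1$ lie in $[-1,1]$. In the basic procedure, $X_2$ may have any number of columns and any distribution that does not depend on $X_1$. Its rows need not be independent.

## 3. Theoretical Analysis of the Limits of TM²

### 3.1. Notations, Formalizations and Technical Preliminaries

We write $\mathrm{TV}$ for the total variation distance between the laws of two random objects, $\Phi$ for the standard normal distribution function, and
$$N=X_2X_2^T,\qquad c_*=\tfrac35\sqrt{2\pi/5}\approx0.6726 .$$

**Definition 3.1.** The *leakage* to a party is the supremum of the total variation distance between its views under $X_1$ and $Y_1$, over all data sets with $X_1^TX_1=Y_1^TY_1$. The *energy* of the noise is $\mathcal E=n^{-1}E\|X_2\|_F^2=n^{-1}E\operatorname{tr}N$.

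DMW call a procedure $\epsilon$-strong collection obfuscating if, with probability at least $1-\epsilon$, each party's posterior is its prior restricted to the orbit. Required for every prior, this implies leakage at most $\epsilon$. Indeed, under the uniform prior on $\{X_1,Y_1\}$, the total variation distance is the mean absolute difference between the two posterior probabilities. Our lower bounds therefore apply to their notion too.

**Lemma 3.2.** *Let $d(\Delta)=\mathrm{TV}(N,N+\Delta)$. The leakage to the masking service provider is the supremum of $d(X_1X_1^T-Y_1Y_1^T)$ over the pairs in Definition 3.1. If $UX_2$ has the law of $X_2$ for every orthogonal $U$, the leakage to the collector is zero.*

*Proof.* Given $X_1$, the matrices $XB$, $A_2$ and $AX_1$ are independent, and the laws of the last two are constant on orbits. The law of $XB$ given $X$ depends only on $XX^T=X_1X_1^T+N$, which is itself a function of $XB$. This proves the first claim.

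The collector's view is a function of $A_1$, $B$ and $A_2X$. The matrix $A_2(UX_1,X_2)=A_2U(X_1,U^TX_2)$ has the law of $A_2X$, which proves the second. □

By translation invariance and the triangle inequality,
$$d(\Delta+\Delta')\le d(\Delta)+d(\Delta').\tag{3.1}$$

### 3.2. A Lower Bound for Every Noise Distribution

Define the bounded, convex, nonincreasing function
$$g(\lambda)=\frac{2\pi}{\sqrt3}\Big(1-\frac{2\lambda}{5}\Big)_+^{3/2},\qquad\lambda\ge0 .$$
It satisfies $g(1)=\sqrt{2\pi}\,c_*$.

**Proposition 3.3.** *Fix $\tau>0$ and put $\theta=\tau/\sqrt n$. Let $u,v$ be independent and uniform on $\{\pm n^{-1/2}\}^n$. Let $H$ be a random positive semidefinite $n\times n$ matrix independent of them, and let $\bar\lambda=n^{-1}\operatorname{tr}H$. Then*
$$E_{u,v}\,\mathrm{TV}\big(H+\theta uu^T,\;H+\theta vv^T\big)\ \ge\ 2E\,\Phi\Big(\frac\tau2\,g(\bar\lambda)\Big)-1-o(1)$$
*as $n\to\infty$, uniformly over the law of $H$.*

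The proof is in Appendix B.

**Theorem 3.4.** *The following hold for all $p_1,p_2$ and all noise distributions independent of the data.*

*(a) For every $\delta>0$ there are $n_0$ and $\epsilon_0>0$ such that, if $n\ge n_0$ and the leakage to the masking service provider is at most $\epsilon\in(0,\epsilon_0]$, then $\mathcal E\ge(c_*-\delta)\,n^{3/2}p_1/\epsilon$.*

*(b) If $n\to\infty$ and $\mathcal E=o(n^{3/2}p_1)$, that leakage tends to $1$.*

*Proof.* Let $X_1$ consist of $p_1$ copies of the sign column $\sqrt n\,u$, and $Y_1$ of $p_1$ copies of $\sqrt n\,v$. They lie in one orbit, and $X_1X_1^T-Y_1Y_1^T=np_1(uu^T-vv^T)$.

For an integer $k\ge1$ put $H=N/L$, where $L=kn^{3/2}p_1/\tau$. If the leakage is at most $\epsilon$, then (3.1) gives, for all $u,v$,
$$\mathrm{TV}(H+\theta uu^T,H+\theta vv^T)=d\big(knp_1(uu^T-vv^T)\big)\le k\epsilon .\tag{3.2}$$

(a) We may assume that $\mathcal E$ is finite. Put $w=\mathcal E/(n^{3/2}p_1)$ and $k=\lfloor\tau w\rfloor+1$, so that $E\bar\lambda\le1$. By Jensen's inequality, $Eg(\bar\lambda)\ge g(1)$. Also $2\Phi(r)-1\ge\sqrt{2/\pi}\,(r-r^3/6)$ for $r\ge0$. Proposition 3.3 and (3.2) now give
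$$(\tau w+1)\epsilon\ge\tau c_*-C\tau^3-o(1)$$
with an absolute constant $C$. Hence $w\epsilon\ge c_*-C\tau^2-(\epsilon+o(1))/\tau$. Choose $\tau$ small, and then $n_0$ large and $\epsilon_0$ small.

(b) Take $k=1$. For fixed $\tau$ we have $E\bar\lambda\to0$, so the leakage is at least $2\Phi(\tau g(0)/2)-1-o(1)$. Since $\tau$ is arbitrary, the claim follows. □

**Remark 1.** Theorem 3.9 and Appendix C of DMW assert an exponentially small $\epsilon$ when $p_2/n$ is a constant greater than one and $\sigma^2$ is a sufficiently large constant multiple of $p_1$. That noise has energy $O(np_1)$, so its leakage tends to one. Appendix A identifies the step that fails.

### 3.3. Noise Distributions That Attain the Bound

Let $\kappa_n\sim\sqrt{2/(\pi n)}$ be the mean absolute value of one coordinate of a uniform unit vector in $\mathbb R^{n-1}$.

**Theorem 3.5.** *In both cases below, the leakage to the collector is zero.*

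*(a) Let $n\ge4$ and $p_2=2n$, and let $X_2$ have independent $N(0,\sigma^2)$ entries. The leakage to the masking service provider is at most*
$$\frac{np_1\kappa_n}{2\sigma^2}\sqrt{\frac{n^2+1}{n(n-3)}}=\Big(\sqrt{\tfrac2\pi}+o(1)\Big)\frac{n^{3/2}p_1}{\mathcal E}.$$

*(b) For every $\delta>0$ there is $n_0$ such that, for all $n\ge n_0$, $p_1\ge1$ and $\mathcal E>0$, some noise distribution with $p_2=n$ and energy $\mathcal E$ leaks at most $(c_*+\delta)n^{3/2}p_1/\mathcal E$ to the masking service provider.*

*Proof.* Corresponding columns $x,y$ of $X_1,Y_1$ satisfy $\|x\|=\|y\|\le\sqrt n$. By (3.1), it suffices to bound $d(\Delta)$ for $\Delta=xx^T-yy^T$ and multiply by $p_1$. If $N$ has a locally Lipschitz density $q$ on the symmetric matrices, integration along segments gives
$$d(\Delta)\le\frac12\int|\partial_\Delta q| .\tag{3.3}$$

We also use the following bound, valid for any random symmetric $S$ whose law is invariant under orthogonal conjugation:
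$$\tfrac12E|\operatorname{tr}(S\Delta)|\le n\kappa_n\big(n^{-1}E\|S\|_F^2\big)^{1/2}.\tag{3.4}$$
To prove it, write $\operatorname{tr}(S\Delta)=(x+y)^TS(x-y)$. The vectors $x+y$ and $x-y$ are orthogonal, and the product of their norms is at most $2n$. By invariance, the left side of (3.4) is at most $nE|a^TSb|$, where $(a,b)$ is a uniform orthonormal pair independent of $S$. Averaging over $b$ bounds this by $n\kappa_nE\|Sa\|$, and the Cauchy–Schwarz inequality gives (3.4).

In case (a), $N=\sigma^2W$ with $W$ a standard Wishart matrix on $2n$ degrees of freedom. Thus $\partial_\Delta q=q\operatorname{tr}(S\Delta)$ on the positive definite cone, where
$$S=\frac{(n-1)W^{-1}-I}{2\sigma^2}.$$
The inverse Wishart moments [von Rosen, 1988] are
$$EW^{-1}=\frac{I}{n-1},\qquad EW^{-2}=\frac{(2n-1)I}{n(n-1)(n-3)} .$$
They give $n^{-1}E\|S\|_F^2=(n^2+1)/[4\sigma^4n(n-3)]$. Apply (3.3) and (3.4), and note that $\mathcal E=2n\sigma^2$. Lemma 3.2 covers the collector.

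Part (b) is proved in Appendix C. □

### 3.4. The Optimal Noise Level

Theorems 3.4 and 3.5 combine into our main result.

**Theorem 3.6.** *For data with entries in $[-1,1]$, let $\mathcal E^*(n,p_1,\epsilon)$ be the infimum of the energy over all $p_2$ and all data-independent noise distributions that leak at most $\epsilon$ to the masking service provider and to the collector. As $n\to\infty$ and $\epsilon\to0$, at any relative rate and uniformly in $p_1$,*
$$\mathcal E^*(n,p_1,\epsilon)=(c_*+o(1))\,\frac{n^{3/2}p_1}{\epsilon}.$$
*Independent Gaussian noise with $p_2=2n$ needs at most $\frac{5\sqrt5}{3\pi}+o(1)$ times this energy, and $\frac{5\sqrt5}{3\pi}<1.19$.*

### 3.5. The Extension Against Collusion

In the extension we allow the joint law of the noise and the shares to depend on the data in any way. We assume that the right providers see $AX_1$. This holds if the collector publishes that matrix. If the collector masks it again before publication, the statements apply to right providers who collude with the collector.

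The *accuracy* of a coalition is the largest expected fraction of entries of $X_1$ that it can guess correctly. For uniform sign data, the release alone gives accuracy $1/2$, because negating a row preserves the orbit.

**Theorem 3.7.** *Let $X_1$ have independent uniform $\pm1$ entries, and let $1\le t\le K$.*

*(a) For any distribution of shares with leakage at most $\epsilon$ to the first left provider, some $t$ right providers who see $AX_1$ have accuracy at least*
$$\frac12+\frac{t}{2K}-\epsilon .$$
*Consequently, for every distribution of shares, the first left provider or a single right provider who sees $AX_1$ has leakage at least $1/(3K)$.*

*(b) Suppose that there are at least two left providers and that all masks are independent and uniform orthogonal. For every $\epsilon>0$ and $n\ge4$, some distribution of shares leaks at most $\epsilon$ to the first left provider and gives every $t$ right providers, even together with the collector, accuracy at most $\frac12+\frac t{2K}$.*

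*Proof.* (a) Let $V_k$ be the column space of $X^k$. The first left provider knows every $V_k$, since $X^kB_k$ has the same column space. For $\mathcal T\subseteq\{1,\dots,K\}$, let $P_{\mathcal T}$ be the orthogonal projection onto $V_{\mathcal T}=\sum_{k\in\mathcal T}V_k$, and put
$$r_{\mathcal T}=\frac{E\|P_{\mathcal T}X_1\|_F^2}{np_1}.$$

Let $D$ be an independent uniform diagonal sign matrix. The pair $(X_1,DX_1)$ is exchangeable, and its members share an orbit. Hence $(X_1,V_1,\dots,V_K)$ and $(DX_1,V_1,\dots,V_K)$ are within total variation distance $\epsilon$. Averaging $DX_1X_1^TD$ over $D$ gives $p_1I$, so
$$\big|r_{\mathcal T}-n^{-1}E\dim V_{\mathcal T}\big|\le\epsilon .\tag{3.5}$$

Write $V=V_1+\dots+V_K$. The shares sum to $X$, so the columns of $X_1$ lie in $V$. By (3.5), $E\dim V\ge(1-\epsilon)n$.

Choose a basis of $V$ from $V_1\cup\dots\cup V_K$. For a uniformly chosen $\mathcal T$ of size $t$, each basis vector lies in $V_{\mathcal T}$ with probability at least $t/K$. By (3.5), some fixed $\mathcal T$ of size $t$ therefore has $r_{\mathcal T}\ge t/K-2\epsilon$.

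Let $Z$ be the matrix formed by placing this coalition's shares side by side. The coalition knows $Z$, $AZ$ and $AX_1$. With $^+$ denoting the pseudoinverse, it can compute
$$Z(AZ)^+AX_1=ZZ^+X_1=P_{\mathcal T}X_1 .$$
This estimate has mean squared error $1-r_{\mathcal T}$ per entry. The posterior means $\hat x_{ij}$ do at least as well, so the average of $E\hat x_{ij}^2$ is at least $r_{\mathcal T}$. The sign of $\hat x_{ij}$ is correct with probability
$$\tfrac12\big(1+E|\hat x_{ij}|\big)\ge\tfrac12\big(1+E\hat x_{ij}^2\big).$$
This proves the accuracy bound.

Now suppose that each right provider also has leakage at most $\epsilon$. Negating row $i$ pairs the data sets having $x_{ij}=1$ with those having $x_{ij}=-1$, within orbits. A single provider therefore has accuracy at most $(1+\epsilon)/2$. Comparison with the case $t=1$ gives $\epsilon\ge1/(3K)$.

(b) Use the Gaussian noise of Theorem 3.5(a), with $\sigma$ large. Each participant picks a right provider uniformly at random, sends it the whole padded row, and sends zero to the others.

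Given the assignment, the joint law of the matrices $X^kB_k$ is determined by $XX^T$. The release is independent of these matrices and of the first left provider's own mask, given $X_1$. The leakage to that provider is thus at most the bound in Theorem 3.5(a).

Suppose that participant $i$ chose a provider outside the coalition, and let $D_i$ negate row $i$. The substitution $(X,A)\mapsto(D_iX,AD_i)$ preserves the joint law, the coalition's shares, and every $AX^k$. Each entry of that row is therefore guessed with probability $1/2$. The accuracy is at most $\frac tK+\frac12(1-\frac tK)$. □

**Remark 2.** Part (b) shows that the constant in (a) is sharp. It is not a recommended scheme. Ordinary continuous shares do worse still: when $p\ge n$, a share with a density has rank $n$ almost surely, so $P_{\{k\}}=I$ and one right provider recovers all of $X_1$.

## 4. Discussions and Conclusions

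The basic procedure can be repaired if privacy is measured by leakage. For large $n$, it suffices to take $p_2=2n$ and $\sigma^2\approx p_1\sqrt{n/(2\pi)}/\epsilon$. For $n=10^4$, $p_1=10$ and $\epsilon=10^{-6}$, this gives $\sigma\approx2\times10^4$. Asymptotically, no other data-independent noise saves as much as 16% of the energy. The optimal noise requires randomness shared among the participants and hidden from both servers. For independent rows the best constant lies between $c_*$ and $\sqrt{2/\pi}$, and we have not determined it.

The extension cannot be repaired by changing the shares. Their column spaces must together fill almost all of $\mathbb R^n$ to hide the data from the first left provider. Yet each right provider learns the action of $A$ on the column space of its own share.

Theorem 3.6 is a worst-case statement about bounded data. It does not cover padding that depends on the data, or right masks that are not orthogonal. Neither theorem restricts other protocols. For example, one can secret-share the outer products of the records and aggregate them, as in Corrigan-Gibbs and Boneh [2017].

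## Appendix A. A Counterexample to the Earlier Guarantee

Theorem 3.9 of DMW rests on their Theorem 3.8. The latter states that, for large enough Gaussian noise, the provider's posterior is the prior restricted to the orbit.

Let $p_2\ge n\ge2$ and $G=XX^T$. By the Wishart density, the likelihood of a candidate $Y_1$ with $G-Y_1Y_1^T$ positive definite is proportional to
$$\det(G-Y_1Y_1^T)^{(p_2-n-1)/2}\exp\Big\{-\frac{\operatorname{tr}(G-Y_1Y_1^T)}{2\sigma^2}\Big\}.$$
The exponential factor is constant on an orbit. For a single column $y$, however, the determinant is $\det(G)(1-y^TG^{-1}y)$. It is constant on a sphere only if $G$ is a multiple of $I$, an event of probability zero. The statement therefore fails unless $p_2=n+1$. Their equation (D.5) conditions on sets of measure zero without the Jacobian that produces the determinant.

The failure can expose individual records. Take a sign column $x$, $p_2=\gamma n$ with $\gamma>1$, and $\sigma^2=2/(\sqrt\gamma-1)^2$, as their Appendix C permits. The limits of the extreme Wishart eigenvalues [Bai and Yin, 1993] give, with probability tending to one,
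$$\|G-\sigma^2p_2I-xx^T\|_{op}\le(1+o(1))\,\sigma^2(2\sqrt\gamma+1)\,n .$$
For large $\gamma$ the right side is $O(n/\sqrt\gamma)$. By the theorem of Davis and Kahan [1970], the signs of the top eigenvector of $G$ agree with $x$, or with $-x$, on all but a fraction $O(1/\gamma)$ of the participants.

## Appendix B. Proof of Proposition 3.3

Fix $\eta>0$. Implied constants may depend on $\eta$ and $\tau$, but on nothing else. In Steps 1–4, $H$ is a deterministic positive semidefinite matrix with empirical spectral distribution $\mu$. Put
$$m(z)=\int\frac{d\mu(b)}{b-z},\qquad M(s)=m(s+i\eta)=-h(s)+i\pi\rho(s),\qquad J=\frac{4\pi^2}{3}\int\rho(s)^3\,ds ,$$
with $h$ and $\rho$ real. Then $\rho=\varphi_\eta*\mu$, where $\varphi_\eta(s)=\eta/[\pi(s^2+\eta^2)]$ is the Poisson kernel. The number $J$ is the free Fisher information of $\rho$. Define
$$f_H(a)=\int\frac{2(a-b)}{(a-b)^2+4\eta^2}\,d\mu(b),$$
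and define $f_G$ in the same way from the spectrum of any symmetric $G$. The test statistic is
$$T(G)=\frac{\sqrt n}{2}\big(u^Tf_G(G)u-v^Tf_G(G)v\big).$$

**Step 1: two facts about $J$.** The function $m^3$ is analytic in the upper half-plane and is $O(|z|^{-3})$ at infinity. Hence $\int M^3ds=0$, and taking imaginary parts gives $3\int h^2\rho=\pi^2\int\rho^3$. It follows that
$$J=4\int h^2\rho=\int|M|^2\rho\le\eta^{-2}.\tag{B.1}$$

Write $z_b=b+2i\eta$. Cauchy's formula on the line $\operatorname{Im}z=\eta$ gives
$$m(z_b)^2=\frac1{2\pi i}\int\frac{M(s)^2}{s-b-i\eta}\,ds .$$
Integrate against $\mu$ and use $\int(s-b-i\eta)^{-1}d\mu(b)=-\overline{M(s)}$. We obtain
$$-2\operatorname{Re}\int m(z_b)^2\,d\mu(b)=\int|M|^2\rho=J.\tag{B.2}$$

Also $f_H(a)=-2\operatorname{Re}m(a+2i\eta)=2(\varphi_\eta*h)(a)$. Jensen's inequality therefore gives
$$\int f_H^2\,d\mu\le4\int h^2\rho=J.\tag{B.3}$$

**Step 2: the shift of the statistic.** Let $G=H+\theta uu^T$. By interlacing, the spectral distribution functions of $G$ and $H$ differ by at most $1/n$. The integrand defining $f_H$ has total variation $2/\eta$ in $b$, so $\|f_G-f_H\|_\infty\le2/(\eta n)$. Replacing $f_G$ by $f_H$ thus changes $T(G)$ by $O(n^{-1/2})$.

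We have $f_H(G)=2\operatorname{Re}\int(G-z_bI)^{-1}d\mu(b)$. With $R_b=(H-z_bI)^{-1}$, the resolvent identity gives
$$(G-z_bI)^{-1}=R_b-\theta R_buu^TR_b+O(\theta^2)$$
in operator norm. Since $\|R_b\|_F^2\le n/(4\eta^2)$,
$$E|u^TR_bu-m(z_b)|^2=O(1/n),\qquad E|v^TR_bu|^2=O(1/n),$$
uniformly in $b$. Together with (B.2), these estimates give
$$E\Big|T(G)-T_0-\frac{\tau J}{2}\Big|=O(n^{-1/2}),\qquad T_0=\frac{\sqrt n}2\big(u^TFu-v^TFv\big).\tag{B.4}$$
Here $F$ is $f_H(H)$ with its diagonal set to zero. The diagonal cancels because $u_i^2=v_i^2$.

**Step 3: the fluctuations.** The variable $T_0$ has mean zero and variance $\varsigma^2=\|F\|_F^2/n$. By (B.3), $\varsigma^2\le J$. Also $\|F\|_{op}\le2\|f_H\|_\infty\le1/\eta$.

We use the following case of the theorem of de Jong [1987]. If $F_n$ is symmetric with zero diagonal, $\|F_n\|_{op}/\|F_n\|_F\to0$, and $\xi$ has independent uniform signs, then $\xi^TF_n\xi/(\sqrt2\|F_n\|_F)$ converges in law to $N(0,1)$.

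Consider any sequence of matrices $H$, with $n\to\infty$, along which $\varsigma$ converges. Then $T_0$ converges to a centered normal law with the limiting variance. This follows from de Jong's theorem if the limit is positive, and from Chebyshev's inequality if it is zero. Since $\varsigma$ and $J$ are bounded, a subsequence argument and (B.4) give, uniformly in $H$,
$$E\,\Phi\Big(\frac{T(G)}{\sqrt\eta}\Big)=\Phi\Big(\frac{\tau J}{2\sqrt{\varsigma^2+\eta}}\Big)+o(1)\ \ge\ \Phi\Big(\frac\tau2\big(\sqrt J-\sqrt\eta\big)\Big)-o(1).\tag{B.5}$$

**Step 4: the least favorable spectrum.** Let $\psi_0(a)=5/2-a$ on $[0,5/2]$, and $\psi_0=0$ elsewhere. Direct integration gives $\|\psi_0\|_{3/2}=5/2$.

Given $\delta>0$, choose a continuous, compactly supported $\psi\ge\psi_0$ with $\|\psi\|_{3/2}\le5/2+\delta$. Take $\eta\le\delta^2$ so small that $\|\varphi_\eta*\psi-\psi\|_\infty\le\delta$. The measure $\mu$ is supported on $[0,\infty)$ and has mean $\bar\lambda$. Hölder's inequality gives
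$$\Big(\frac52+\delta\Big)\|\rho\|_3\ \ge\ \int\psi\rho=\int(\varphi_\eta*\psi)\,d\mu\ \ge\ \frac52-\bar\lambda-\delta .$$
Thus $\|\rho\|_3\ge(1-2\bar\lambda/5)_+-\delta$. Since $\sqrt J=(2\pi/\sqrt3)\|\rho\|_3^{3/2}$, there is an absolute constant $C$ such that
$$\sqrt J-\sqrt\eta\ \ge\ g(\bar\lambda)-C\delta .\tag{B.6}$$

**Step 5: conclusion.** Now let $H$ be random. For fixed $u,v$, the function $G\mapsto\Phi(T(G)/\sqrt\eta)$ takes values in $[0,1]$. The difference of its means under $H+\theta uu^T$ and $H+\theta vv^T$ is therefore at most their total variation distance.

Exchanging $u$ and $v$ negates $T$. After averaging over $u$ and $v$, the two means consequently sum to one. By (B.5) and (B.6), their difference is at least
$$2E\,\Phi\Big(\frac\tau2\big(g(\bar\lambda)-C\delta\big)\Big)-1-o(1).$$
The function $\Phi$ is Lipschitz and $\delta$ is arbitrary, so the proposition follows. □

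## Appendix C. Proof of Theorem 3.5(b)

Equality in the Hölder step of Appendix B suggests the density
$$\rho_*(a)=\tfrac32\big(\tfrac25\big)^{3/2}\sqrt{5/2-a},\qquad0\le a\le5/2 .$$
It has mean $1$, and $\int\rho_*^3=27/125$. Hence $\frac{4\pi^2}3\int\rho_*^3=g(1)^2=2\pi c_*^2$.

Fix $0<\beta<1/6$. Convolve $\rho_*$ with a smooth probability density whose support is $[\beta,2\beta]$. The result $\rho$ is smooth, has support $\Lambda=[\beta,5/2+2\beta]$, and has mean at most $1+2\beta$. By Young's inequality, $\int\rho^3\le\int\rho_*^3$. Define the $C^1$ function
$$V(a)=2\int\log|a-b|\,\rho(b)\,db+\operatorname{dist}(a,\Lambda)^2 .$$
The Stieltjes transform of $\rho$ extends continuously to the real axis, with value $-V'/2+i\pi\rho$ on $\Lambda$. The contour argument for (B.1) therefore gives
$$\int V'^2\rho=\frac{4\pi^2}3\int\rho^3\le2\pi c_*^2 .\tag{C.1}$$

Let $q_0$ be the probability density proportional to $\exp\{-\frac n2\operatorname{tr}V(H)\}$ on the symmetric matrices with spectrum in $[0,3]$. Its eigenvalues have joint density proportional to
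$$\prod_{i<j}|\lambda_i-\lambda_j|\,\exp\Big\{-\frac n2\sum_iV(\lambda_i)\Big\}\qquad\text{on }[0,3]^n .$$

We use a standard result on such ensembles [Borot and Guionnet, 2013, Section 1 and Proposition 2.1]. Suppose that $V$ is continuous on a compact interval, that the support of the probability density $\rho$ is a subinterval, and that $V(a)-2\int\log|a-b|\rho(b)\,db$ attains its minimum exactly on that support. Then the empirical spectral distribution converges to $\rho$ in probability. Moreover, with probability tending to one, all eigenvalues lie in any fixed neighborhood of the support. Our $V$ satisfies these hypotheses by construction.

To remove the jump of $q_0$ at the boundary, put
$$\chi(H)=\min\Big\{1,\ \frac2\beta\big(\min\{\lambda_{\min}(H),\,3-\lambda_{\max}(H)\}\big)_+\Big\},\qquad q_1=\frac{\chi q_0}{Z_n},\qquad Z_n=\int\chi q_0 .$$
The cited result gives $Z_n\to1$. It also shows that $n^{-1}E\operatorname{tr}H\le1+2\beta+o(1)$ under $q_1$.

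The density $q_1$ is Lipschitz on the whole space of symmetric matrices. The cutoff $\chi$ is $(2/\beta)$-Lipschitz in operator norm. So, almost everywhere,
$$|\partial_\Delta q_1|\le\frac{q_0}{Z_n}\Big(\frac n2\big|\operatorname{tr}(V'(H)\Delta)\big|+\frac2\beta\|\Delta\|_{op}\Big).$$

Take $\Delta=xx^T-yy^T$ with $\|x\|=\|y\|\le\sqrt n$, so that $\|\Delta\|_{op}\le n$. Under $q_0$ we have $n^{-1}E\|V'(H)\|_F^2\to\int V'^2\rho$. Applying (3.4) to $S=\frac n2V'(H)$ and using (C.1), we get
$$\frac12\int|\partial_\Delta q_1|\le\frac1{Z_n}\Big(\frac{n^2\kappa_n}{2}\big(\sqrt{2\pi}\,c_*+o(1)\big)+\frac n\beta\Big)=(c_*+o(1))\,n^{3/2}.$$

Finally, draw $H$ from $q_1$ and an independent uniform orthogonal $Q$ of order $n$. Set $X_2=(LH)^{1/2}Q$, with $L$ chosen to make the energy $\mathcal E$. Then $L\ge\mathcal E/(1+2\beta+o(1))$.

The law of $X_2$ is invariant under left orthogonal multiplication, so the collector's leakage is zero by Lemma 3.2. Since $N=LH$, (3.1) and (3.3) bound the provider's leakage by
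$$\frac{(c_*+o(1))\,n^{3/2}p_1}{L}\le\big((1+2\beta)c_*+o(1)\big)\frac{n^{3/2}p_1}{\mathcal E}.$$
The $o(1)$ terms depend only on $n$ and $\beta$. Taking $\beta$ small completes the proof. □
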